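\documentclass[conference]{IEEEtran}
\usepackage{amssymb,amsfonts,amsmath}
\usepackage{cite}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\EE}{\mathbf{E}}
\newcommand{\PP}{\mathbf{P}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\pin}{p_{\rm in}}
\newcommand{\pout}{p_{\rm out}}
\newcommand{\cut}{\operatorname{cut}}
\newcommand{\Q}{\mathcal{Q}}
\newcommand{\Lik}{\mathcal{L}}

\begin{document}

\title{Optimal Bounded-Degree Measurement Graphs\\ in the Limit of Many Clusters}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We ask how few pairwise measurements per item are needed for clustering when the measured pairs can be chosen freely in advance, each at most once. We use the symmetric model of Saade, Lelarge, Krzakala and Zdeborov\'a, with $k$ clusters and two fixed measurement distributions of Kullback--Leibler divergence $D$ and finite $\chi^2$ divergence. The number of items tends to infinity first, and then $k$. Let $a_0=2\log k/D$, and allow each item at most $k(a_0+z\sqrt{a_0})$ measurements. We prove that the best overlap, over all measurement graphs and all estimators, tends to the Gaussian distribution function $\Phi(z)$ if $z<0$, and to $1$ if $z>0$. For $z<0$ the optimum is approached by sparsely linked cliques, decoded in time linear in the number of items and quasi-polynomial in $k$. In the same regime, no estimator beats a random guess on an Erd\H{o}s--R\'enyi graph with that average degree.
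\end{abstract}

\section{Introduction}

\subsection{Problem and model}

Suppose that $n$ items belong to $k$ hidden clusters, and that all we can observe are noisy comparisons of two items at a time. In the symmetric model of Saade, Lelarge, Krzakala and Zdeborov\'a \cite{SLKZ}, the labels $c_1,\dots,c_n$ are independent and uniform in $[k]$. Each edge $(ij)$ of a simple graph $G$ on $[n]$ carries a measurement $s_{ij}$. Given the labels, the measurements are independent, with density $\pin$ if $c_i=c_j$ and $\pout$ otherwise. An estimator $\hat c$ is scored by its \emph{overlap}
\begin{equation}
\max_{\tau\in\mathfrak S_k}\frac{\frac1n\sum_i\ind(\tau(\hat c_i)=c_i)-\frac1k}{1-\frac1k}\,,
\end{equation}
and \emph{partial recovery} means that its expectation stays bounded away from zero as $n\to\infty$. In \cite{SLKZ}, $G$ is an Erd\H{o}s--R\'enyi graph $\mathcal G(n,\alpha/n)$, and three algorithms are conjectured to achieve partial recovery for $\alpha>\alpha_c$, where
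\begin{equation}\label{eq:ks}
\frac1{\alpha_c}=\frac1k\int\frac{(\pin-\pout)^2}{\pin+(k-1)\pout}\,.
\end{equation}

Here we determine how far this number of measurements per item can be lowered, for large $k$, by changing both the algorithm and the graph. Let $\Q(G)$ be the largest expected overlap of any estimator on $G$. Let $\Q_n(k,d)$ be the maximum of $\Q(G)$ over simple graphs on $[n]$ of maximum degree at most $d$. Thus the graph is chosen before any measurement is seen, and no pair is measured twice. We constrain the maximum degree because, under a constraint on the average degree, one could spend the whole budget on a small fraction of the items.

Throughout, $\pin\ne\pout$ do not depend on $n$ or $k$, and
\[
\chi^2:=\int\frac{(\pin-\pout)^2}{\pout}<\infty\,.
\]
This covers finite alphabets with full support and the Gaussian measurements simulated in \cite{SLKZ}. We write
\[
X=\log\frac{\pin}{\pout},\quad D=\EE_{\rm in}X,\quad L=\log k,\quad a_0=\frac{2L}{D},
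\]
and $X_e=X(s_e)$ for an edge $e$. We have $\EE_{\rm out}e^X=1$, $\EE_{\rm in}e^X=1+\chi^2$ and $\EE_{\rm in}e^{-X}\le1$. Hence, for a constant $C$,
\begin{equation}\label{eq:mgf}
\log\EE_{\rm in}e^{\theta(X-D)}\le C\theta^2\qquad(|\theta|\le1/2).
\end{equation}
The regime of interest is $k\to\infty$, with $d=d_k$ such that
\begin{equation}\label{eq:regime}
a:=\frac dk\quad\text{satisfies}\quad\frac{a-a_0}{\sqrt{a_0}}\to z\in\RR\,.
\end{equation}
So $d\sim2k\log k/D$, whereas $\alpha_c\sim k^2/\chi^2$.

\subsection{Motivation and related work}

Whoever pays for the comparisons can often choose them, so it matters whether uniform sampling is the best choice. For two clusters, (\ref{eq:ks}) is the exact threshold of the random graph \cite{LMX,SM}. If moreover the measurements are noisy parities, the information-percolation bounds of \cite{AB,PW} rule out partial recovery on all graphs of maximum degree $d<\alpha_c+1$. In that case a careful design gains nothing. These bounds are the closest earlier results for arbitrary graphs. The bound of \cite{PW} also applies to $k$ clusters, but it involves a contraction coefficient of the pair $(\pin,\pout)$, and does not see the scale $k\log k$. Fano's inequality sees this scale, but only bounds the overlap by $a/a_0+o(1)$, which is vacuous under (\ref{eq:regime}).

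For more clusters, sharp results concern random graphs. In the symmetric stochastic block model, the Kesten--Stigum bound, of which (\ref{eq:ks}) is an instance, was recently shown to be exact for three clusters \cite{OAI}. For many clusters it can be beaten by exhaustive search \cite{AS,BMNN}; see \cite{CKPZ,GP} for exact formulas and further lower bounds. The leading order $2k\log k/D$ for uniform sampling is what this literature leads one to expect. General measurement graphs have been studied for exact recovery \cite{CSG}, and chosen queries for exact or almost exact recovery \cite{YP,MS,BMOT}. To our knowledge, the optimal overlap under a bound on the degrees was not known for large $k$, nor was it known that a bounded-degree design can succeed below the information-theoretic threshold of uniform sampling.

Several ideas in our proofs come from elsewhere. The reduction of a Potts model with many states to an optimal partition problem, and its analogy with the random field Ising model, are familiar in physics \cite{JRI,CJ}. So is the rounding of a discontinuous transition by local fluctuations \cite{AW}. The cut functional we use is the one of load balancing \cite{Haj,AnS}. Reading off an error rate from the effect of side information is the method of the area theorem \cite{MMRU}. Our layered majority vote follows \cite{MMP}, and Sec.~\ref{sec:er} adapts the conditioned second moment method of \cite{BMNN}. The form of the answer recalls the normal approximation in channel coding \cite{PPV}, although the fluctuations here come from the labels and not from the noise.

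\subsection{Outline and main results}

Let $\Phi$ be the standard Gaussian distribution function.

\begin{theorem}\label{th:main}
Assume (\ref{eq:regime}) with $z\ne0$. As $k\to\infty$, both $\liminf_n\Q_n(k,d)$ and $\limsup_n\Q_n(k,d)$ converge to
\[
\begin{cases}\Phi(z)&\text{if }z<0,\\ 1&\text{if }z>0.\end{cases}
\]
If $z<0$ and $k$ is large enough, partial recovery is impossible on $\mathcal G(n,d/n)$.
\end{theorem}

Since $\Q_n(k,d)$ is monotone in $d$, the smallest maximum degree that allows a given overlap $\gamma\in(0,1)$ is
\[
k\Big(a_0+\min\{\Phi^{-1}(\gamma),0\}\sqrt{a_0}+o(\sqrt{a_0})\Big).
\]
In particular, at degrees where uniform sampling recovers nothing, a designed graph can recover almost half of the items.

The mechanism is as follows. An item has about $a$ neighbors in its own cluster. Each of these edges is worth $D$ nats, shared between two items, and a label costs $L$ nats. The balance is reached at $a=a_0$. On a random graph, the fluctuations of the number of such neighbors average out. In a clique, this number is the same for all members of a cluster, and it exceeds $a_0$ with probability close to $\Phi(z)$.

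In Sec.~\ref{sec:alg} we turn this observation into a graph and an algorithm (Theorem~\ref{th:alg}). In Sec.~\ref{sec:conv}, the main part of the paper, we prove that no graph does better (Theorem~\ref{th:conv}). Sec.~\ref{sec:er} treats uniform sampling (Theorem~\ref{th:er}). Theorem~\ref{th:main} follows from these three results, using Theorem~\ref{th:alg} with $\sigma=1$ if $z<0$ and with $\sigma\to0$ if $z>0$.

Unless stated otherwise, asymptotic notation refers to $k\to\infty$. The positive constants $C$ and $\kappa$ may change from line to line, and never depend on $n$, $k$ or $G$. For a set of items $B$, $X(B)$ is the sum of $X_e$ over the edges inside $B$. For a partition $\pi$ of $B$ with $|\pi|$ parts, we write $X(B)=X^{\rm int}(\pi)+X^{\rm ext}(\pi)$, separating the edges within parts from those between parts.

\section{Algorithm}\label{sec:alg}

\begin{theorem}\label{th:alg}
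Assume (\ref{eq:regime}), and fix $\sigma\in(0,1]$ and $\varepsilon>0$. For all large $k$, and all $n$ large enough in terms of $k$, there are a graph on $[n]$ of maximum degree at most $d$ and an estimator with expected overlap at least $\Phi(z/\sigma)-\varepsilon$. The estimator uses $n\,k^{O(\log k)}$ operations on the numbers $X_e$.
\end{theorem}

We use a random construction; by averaging, some realization does at least as well. Put $q=\sigma^2$ and $\gamma=\Phi(z/\sigma)$. Fix $\delta\in(0,\gamma/8)$, an integer $\ell$ with $e^{-\ell\gamma^2/32}\le\delta/2$, and an integer $n_0$ that is large in terms of $\gamma,\delta,\ell$. A probability is \emph{negligible} if it decays faster than every power of $k$.

\subsection{The measurement graph}

Split the items into \emph{blocks} of size $m=\lfloor k(a-a^{1/3})/q\rfloor$, ignoring the fewer than $m$ items left over. Inside a block, measure each pair independently with probability $q$. For $\sigma=1$ the blocks are cliques.

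Arrange the blocks in layers $t=0,1,\dots$ of $n_t=2^tn_0$ blocks. Any two blocks of layer $0$ are \emph{linked}. For each $t$, draw $\ell$ independent uniform two-to-one maps from layer $t+1$ to layer $t$. The $\ell$ images of a block, counted with multiplicity, are its \emph{parents}, and it is linked to them. If the last layer is incomplete, restrict the maps to the blocks that exist. Between two linked blocks, measure each pair of items independently with probability $a^{-3/4}$.

Discard the graph inside a block if it has a degree above $k(a-a^{1/3}/2)$, and the graph of a link if it has a degree above $2ma^{-3/4}$. Each such event has negligible probability by the Chernoff bound, and we absorb it in the error probabilities below. A block has at most $n_0+3\ell$ links, which add $O(ka^{1/4})$ to each degree. So all degrees are at most $d$ for large $k$.

\subsection{Clustering a block}

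Let $r=\lceil(a_0+a^{1/4})/q\rceil$. Then $r\sim m/k$ and $qDr\sim2L$. Call a set $R$ of $r$ items in a block \emph{cohesive} if
\begin{equation}\label{eq:cohesive}
X^{\rm ext}(\pi)\ge(|\pi|-1)L+r^{9/8}
\end{equation}
for every partition $\pi$ of $R$ whose parts have size at most $r-\sqrt r$.

The algorithm forms disjoint \emph{groups} in each block. As long as some cohesive set has more than $r/2$ items outside all existing groups, those items become a new group. There are at most $2m/r=O(k)$ groups, and exhaustive search takes $k^{O(\log k)}$ operations.

Call the block \emph{sound} if every cohesive set has more than $r-\sqrt r$ items from one cluster. In a sound block, the \emph{type} of a group is the dominant cluster of the cohesive set it came from. A \emph{stray} is an item in a group whose type is not its own cluster. A sound block has at most $2m/\sqrt r$ strays.

\begin{lemma}\label{lem:block}
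A block is sound except with negligible probability. For each $x\in[k]$, it is sound and has a group of type $x$ with probability at least $\gamma-o(1)$.
\end{lemma}

\begin{IEEEproof}
Fix $R$ and $\pi$. The clusters induce $\pi$ on $R$ with probability at most $k^{|\pi|-r}$. Given this, $\EE e^{X^{\rm ext}(\pi)}=1$, so (\ref{eq:cohesive}) has probability at most $k^{1-|\pi|}e^{-r^{9/8}}$. There are at most $m^rr^r$ pairs $(R,\pi)$. The block is therefore unsound with probability at most $k(mr/k)^re^{-r^{9/8}}$, which is negligible.

Next we show that a given set $R$ of $r$ items from one cluster is cohesive with probability $1-o(1)$. The sum $X(R)$ has mean $qD\binom r2\ge(r-1)(L+Da^{1/4}/2)$ and variance $O(r^2)$. So, with probability $1-o(1)$,
\begin{equation}\label{eq:total}
X(R)\ge(r-1)L+\kappa r^{5/4}.
\end{equation}
Let $e^{\rm int}$ and $e^{\rm ext}$ count the pairs within and between the parts of $\pi$. Apply the Chernoff bound with a small fixed exponent, and a union bound over at most $r^r$ partitions. With probability $1-o(1)$, for all $\pi$,
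\begin{align*}
X^{\rm int}(\pi)&\le1.1\,qD\,e^{\rm int}+Cr\log r,\\
X^{\rm ext}(\pi)&\ge0.9\,qD\,e^{\rm ext}-Cr\log r.
\end{align*}
If all parts have size at most $3r/4$, then $e^{\rm int}\le\frac38r(r-|\pi|)$. Hence $X^{\rm int}(\pi)\le(r-|\pi|)L+Cr\log r$, and (\ref{eq:total}) gives (\ref{eq:cohesive}). Otherwise the largest part has size $r-u$ with $\sqrt r\le u<r/4$. Then $|\pi|-1\le u$ and $e^{\rm ext}\ge\frac34ur$. Hence $X^{\rm ext}(\pi)\ge1.3\,uL-Cr\log r$, which again gives (\ref{eq:cohesive}).

The number of items of cluster $x$ in the block is binomial with parameters $m$ and $1/k$. By the central limit theorem it is at least $r$ with probability $\gamma+o(1)$. So cluster $x$ contains a cohesive set with probability at least $\gamma-o(1)$. When the algorithm stops, at least half of this set lies in groups. If the block is sound and has no group of type $x$, these items are all strays. This can happen for at most $4m/r^{3/2}=o(k)$ clusters. By symmetry between the clusters, it has probability $o(1)$ for $x$.
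\end{IEEEproof}

\subsection{Propagating the labels}

Let $f(s)=\ind(X(s)>0)-f_0$, with $f_0$ chosen so that $\EE_{\rm in}f=-\EE_{\rm out}f>0$. Two groups in linked blocks \emph{match} if the sum of $f(s_e)$ over the edges between them is positive. The groups were formed without using these edges. If both blocks are sound, there are at least $r^2/4$ pairs between two groups, and a fraction $O(r^{-1/2})$ of them involve a stray. By Bernstein's inequality, the groups match exactly when their types agree, except with probability $e^{-\kappa a^{5/4}}$. Thus all $O(k^2)$ tests on a link between sound blocks are correct, except with negligible probability.

In layer $0$, take the connected components of the matching relation that contain at least two groups, and give them distinct labels in $[k]$. If there are more than $k$ components, output anything. Then treat the layers in order. For a group $R$, each parent votes for the label of its first labeled group that matches $R$, if it has one. The group $R$ takes the label with the most votes, and stays unlabeled if there are none. Items inherit the label of their group, and the remaining items are labeled arbitrarily.

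\begin{IEEEproof}[Proof of Theorem~\ref{th:alg}]
With probability $1-o(1)$, all blocks of layer $0$ are sound and all their tests are correct. Then each cluster $x$ that is a type in at least two of these blocks receives its own label $\lambda_x$.

Fix $x$. A block is \emph{bad} if it is unsound or has a group of type $x$ that is not labeled $\lambda_x$. It is \emph{good} if it is not bad and has a group of type $x$. A layer is \emph{reliable} if at least a fraction $\gamma/2$ of its blocks are good and at most a fraction $\gamma/4$ are bad. By Lemma~\ref{lem:block} and Chebyshev's inequality, with probability at least $1-\delta$ the event of the previous paragraph holds, $\lambda_x$ is defined, and layer $0$ is reliable.

Condition on everything up to a reliable layer $t$, and consider a block of layer $t+1$. Its parents are independent and uniform. By Hoeffding's inequality, it has more good parents than bad ones with probability at least $1-\delta/2$. Suppose also that it is sound and that its tests with sound parents are correct. For any of its groups of type $x$, the good parents vote for $\lambda_x$, and only bad parents can vote otherwise. So the block is bad with probability at most $\delta$, and good with probability at least $\gamma-2\delta$.

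The parent lists of two different blocks are within total variation $\ell/n_t$ of being independent, and the rest of their randomness is independent. By Chebyshev's inequality, a complete layer $t+1$ is unreliable with probability at most $C\ell/(\gamma^2n_t)$, with $C$ absolute. For $n_0$ large, these probabilities sum to at most $\delta$. Every block is therefore good for $x$ with probability at least $\gamma-4\delta$.

In a block that is good for $x$, at least $r-\sqrt r$ items of cluster $x$ lie in groups, and all of them but the strays are labeled $\lambda_x$. Sum over $x$, and recall that $kr\sim m$ and that a sound block has $o(m)$ strays. The expected overlap is at least $\gamma-4\delta-o(1)-m/n$, and $\delta$ was arbitrary.
\end{IEEEproof}

\section{Properties of an arbitrary measurement graph}\label{sec:conv}

\begin{theorem}\label{th:conv}
Assume (\ref{eq:regime}) with $z<0$. The following bounds hold uniformly over $n\ge k\log k$ and simple graphs $G$ on $[n]$.
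\begin{itemize}
\item[(i)] If $G$ has maximum degree at most $d$, then $\Q(G)\le\Phi(z)+o(1)$.
\item[(ii)] Fix $\sigma\in(0,1]$. If $G$ is $d$-regular and any two vertices have at most $\sigma^2d$ common neighbors, then $\Q(G)\le\Phi(z/\sigma)+o(1)$.
\end{itemize}
\end{theorem}

Part (ii) shows that short cycles are needed: on regular graphs without $4$-cycles, the overlap tends to $0$.

The proof expresses the conditional entropy of the labels through a minimum cut problem on one cluster, with an error $o(\sqrt a)$ per item. We show that the vertex weights of this problem can be replaced by a Gaussian field independent of the cluster. Gaussian isoperimetry then bounds the size of the optimal set.

Until the last paragraph of this section, $G$ is as in (ii). For $\sigma=1$ this only means that $G$ is $d$-regular.

\subsection{A cut functional}

Let $A$ be the adjacency matrix of $G$, and put $M=A/d$ and $N=n/k$. Let $\omega$ be the first cluster, which contains each vertex independently with probability $1/k$. Write $\deg_T(j)$ for the number of neighbors of $j$ in $T$. Define
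\[
\xi=\ind_\omega-\frac1k,\qquad Z=\frac{A\xi}{\sqrt a},\qquad\text{so that }Z_j=\frac{\deg_\omega(j)-a}{\sqrt a}.
\]
Each $Z_j$ is independent of $\xi_j$, and $\EE Z_j^2\le1$. Separating the cases $\deg_\omega(j)\le2a$ and $\deg_\omega(j)>2a$ gives
\begin{equation}\label{eq:square}
t^2\le2at+4aZ_j^2\qquad\text{for }0\le t\le\deg_\omega(j).
\end{equation}

For $S\subset\omega$, let $e(S)$ count the edges inside $S$, and $\cut(S)$ the edges between $S$ and $\omega\setminus S$. For a field $\zeta$ on the vertices, set
\[
\Psi_\omega(\zeta)=\max_{S\subset\omega}\Big\{\sum_{i\in S}\zeta_i-\frac{\cut(S)}{\sqrt a}\Big\},
\]
and let $\psi(y)=\EE\Psi_\omega(Z-y)/N$. Note that
\begin{equation}\label{eq:dense}
\sqrt a\,\Psi_\omega(Z-y)=\max_{S\subset\omega}\big\{2e(S)-(a+y\sqrt a)|S|\big\}.
\end{equation}
The norms $\|\cdot\|_1$ and $\|\cdot\|_2$ are taken over $\omega$. The functional $\Psi_\omega$ is $1$-Lipschitz for $\|\cdot\|_1$. It is nonnegative, so every maximizer satisfies
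\begin{equation}\label{eq:smallcut}
\cut(S)\le\sqrt a\,\|\zeta\|_1.
\end{equation}

Our first lemma says that $\Psi_\omega$ only feels local averages of the field. Let $M_\omega$ be the restriction of $A/a$ to $\omega\times\omega$.

\begin{lemma}\label{lem:avg}
Let $\zeta$ and $Y$ be random fields, possibly depending on $\omega$, with $\EE\|\zeta\|_1+\EE\|Y\|_2^2=O(N)$. Then
\[
\EE\,|\Psi_\omega(\zeta+Y)-\Psi_\omega(\zeta+M_\omega Y)|=O(Na^{-1/4}).
\]
\end{lemma}

\begin{IEEEproof}
As $M_\omega$ is symmetric, the difference is at most $|\langle Y,(I-M_\omega)\ind_S\rangle|$, where $S$ is a maximizer of one of the two problems. By Cauchy--Schwarz, $\EE\|Y\|_1$ and $\EE\|M_\omega Y\|_1$ are $O(N)$. So $\EE\cut(S)=O(N\sqrt a)$ by (\ref{eq:smallcut}).

If $t_i$ is the number of cut edges at $i$, the $i$-th entry of $(I-M_\omega)\ind_S$ has modulus at most $|Z_i|/\sqrt a+t_i/a$. By (\ref{eq:square}),
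\[
\|(I-M_\omega)\ind_S\|_2^2\le\frac{10\|Z\|_2^2+8\cut(S)}a\,.
\]
The right side has expectation $O(N/\sqrt a)$. Cauchy--Schwarz concludes the proof.
\end{IEEEproof}

The second lemma says that a small cut of $\omega$ also splits few neighborhoods of vertices outside $\omega$. For $j\in[n]$, let
\[
\mu_j(S)=\min\{\deg_S(j),\deg_{\omega\setminus S}(j)\}.
\]

\begin{lemma}\label{lem:unseen}
If $S\subset\omega$ is any random set with $\EE\cut(S)=O(N\sqrt a)$, then $\frac1k\EE\sum_{j\in[n]}\mu_j(S)=O(Na^{3/4})$.
\end{lemma}

\begin{IEEEproof}
We use the contraction principle \cite[Ch.~11]{BLM}: if the $\epsilon_j$ are independent uniform signs and the $\varphi_j$ are $1$-Lipschitz with $\varphi_j(0)=0$, then for any finite set of vectors $t$,
\[
\EE\max_t\sum_j\epsilon_j\varphi_j(t_j)\le\EE\max_t\sum_j\epsilon_jt_j\,.
\]
Let $\delta=a^{-1/4}$. Realize $\omega$ as the union of two independent Bernoulli sets $\omega_1$ and $\omega_2$, the first of density $\delta/k$. For $T\subset\omega_2$, put
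\[
\nu_j(T)=\min\{\deg_T(j),\deg_{\omega_2}(j)-\deg_T(j)\}.
\]
Given $\omega_2$, this is a $1$-Lipschitz function of $\deg_T(j)$. Symmetrization and contraction give, conditionally on $\omega_2$,
\begin{align*}
&\EE\max_T\sum_j\Big(\frac\delta k-\ind(j\in\omega_1)\Big)\nu_j(T)\\
&\quad\le2\,\EE\max_T\sum_{j\in\omega_1}\epsilon_j\deg_T(j)\\
&\quad\le2\sum_{i\in\omega_2}\EE\Big|\sum_{j\in\omega_1}A_{ij}\epsilon_j\Big|\le2|\omega_2|\sqrt{\delta a}\,.
\end{align*}
Take $T=S\cap\omega_2$. Then $\nu_j(T)\le\mu_j(S)\le\nu_j(T)+\deg_{\omega_1}(j)$. Also $\sum_{j\in\omega}\mu_j(S)\le2\cut(S)$. Hence
\[
\frac1k\EE\sum_j\mu_j(S)\le\frac{2\EE\cut(S)+2N\sqrt{\delta a}}\delta+\delta aN,
\]
which is $O(Na^{3/4})$.
\end{IEEEproof}

\subsection{Reduction to a Gaussian field}

Let $v=\frac1k(1-\frac1k)$. Let $g$ be a standard Gaussian vector in $\RR^n$, independent of $\omega$, and put $\Gamma=\sqrt{v/a}\,MAg$. The matrix $MA$ has nonnegative entries, row sums $d$, diagonal entries $1$, and other entries at most $\sigma^2$. Since $v/a\le1/d$,
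\begin{equation}\label{eq:var}
\EE\Gamma_i^2\le\sigma_d^2:=\sigma^2+1/d\qquad\text{for all }i.
\end{equation}

\begin{lemma}\label{lem:gauss}
Uniformly for bounded $y$, we have $\psi(y)=\EE\Psi_\omega(\Gamma-y)/N+o(1)$.
\end{lemma}

\begin{IEEEproof}
\emph{Averaging.} By Lemma~\ref{lem:avg}, we may replace $Z$ by $M_\omega Z$ in the definition of $\psi$. For $i\in\omega$,
\[
(M_\omega Z-MZ)_i=a^{-3/2}\sum_{j,l}A_{ij}A_{jl}\,\xi_j\xi_l\,.
\]
Each unordered pair $\{j,l\}$ appears at most twice, and $j\ne l$. So, given $i\in\omega$, the second moment is at most $(2a^2+a)/a^3$. We may therefore replace $Z$ by $MZ=MA\xi/\sqrt a$.

\emph{Smoothing.} Let $\eta=a^{-1/16}$, and let $g'$ be another standard Gaussian vector. For $x\in\RR^n$ define
\[
F(\omega,x)=\EE_{g'}\Psi_\omega(\zeta),\qquad\zeta=\frac{MAx}{\sqrt a}-y+\eta\frac{Ag'}{\sqrt d}\,.
\]
The term in $g'$ changes the value by at most $\eta|\omega|$. It remains to prove that
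\begin{equation}\label{eq:goal}
\EE F(\omega,\xi)=\EE F(\omega,\sqrt v\,g)+o(N).
\end{equation}
Let $e_j$ be the $j$-th coordinate vector. Adding $1$ to $x_j$ has the same effect on $\zeta$ as adding to $g'$ the vector $b_j=\sqrt d\,Me_j/(\eta\sqrt a)$. Its Euclidean norm is $\beta:=1/(\eta\sqrt a)$.

\emph{Decoupling.} For $t\in[0,1]$, couple $\omega$ with a copy $\omega'$ as follows. Independently for each $j$, the indicators of $j\in\omega$ and $j\in\omega'$ are taken equal with probability $t$, and independent otherwise. Put $\xi'=\ind_{\omega'}-1/k$. Then
\[
\frac{\rm d}{{\rm d}t}\EE F(\omega,\xi')=v\sum_j\EE\big[F^j_{11}-F^j_{01}-F^j_{10}+F^j_{00}\big],
\]
where the subscripts fix the two indicators at $j$. Let
\[
\Delta_j(g')=\Psi_{\omega\cup\{j\}}(\zeta)-\Psi_{\omega\setminus\{j\}}(\zeta),
\]
with $\zeta$ computed for $j\notin\omega'$. The bracket equals
\[
\EE_{g'}\big[\Delta_j(g'+b_j)-\Delta_j(g')\big]=\EE_{g'}\big[\Delta_j(g')\big(e^{\langle b_j,g'\rangle-\beta^2/2}-1\big)\big].
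\]
Its expectation has modulus at most $C\beta(\EE\Delta_j^2)^{1/2}$.

Let $S$ be a maximizer on $\omega\setminus\{j\}$. Placing $j$ with the majority of its neighbors gives $\Delta_j\ge-|\zeta_j|-\mu_j(S)/\sqrt a$. Deleting $j$ from a maximizer on $\omega\cup\{j\}$ gives $\Delta_j\le|\zeta_j|$. Both indicators at $j$ vanish with probability at least $1/2$, independently of everything else. Hence
\[
\EE\Delta_j^2\le2\,\EE\big(|\zeta_j|+\mu_j(S)/\sqrt a\big)^2,
\]
where $\zeta$ and $S$ are now the field and a maximizer for the unmodified pair $(\omega,\omega')$. They no longer depend on $j$.

We have $\EE\zeta_j^2=O(1)$, also conditionally on $j\in\omega$. By (\ref{eq:smallcut}), Lemma~\ref{lem:unseen} applies to $S$. With (\ref{eq:square}) it gives $\frac1k\sum_j\EE\Delta_j^2=O(Na^{3/4})$. By Cauchy--Schwarz, the derivative in $t$ is $O(\beta Na^{3/8})=o(N)$. So in (\ref{eq:goal}) we may replace $\xi$ by a copy $\xi'$ independent of $\omega$.

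\emph{Gaussian replacement.} Fix $\omega$, and let
\[
u_j=\frac1{\sqrt a}\sum_{i\in\omega}(MA)_{ij},\qquad\text{so that }\sum_ju_j=\frac{|\omega|d}{\sqrt a}.
\]
The function $\Psi_\omega(\zeta)$ is $u_j$-Lipschitz in $x_j$. Two further derivatives in $x_j$ can be moved onto the density of $g'$, in the direction $b_j$. This gives $|\partial_j^3F|\le2\beta^2u_j$. The variables $\xi'_j$ and $\sqrt v\,g_j$ have the same first two moments, and third absolute moments $O(1/k)$. Exchange them one at a time, as in Lindeberg's method. By Taylor's formula, the total error is at most
\[
\frac{C\beta^2}k\sum_ju_j=C|\omega|\beta^2\sqrt a=C|\omega|a^{-3/8}.
\]
This proves (\ref{eq:goal}).
\end{IEEEproof}

\begin{lemma}\label{lem:slope}
Uniformly for bounded $0\le y_1\le y_0$,
\[
\psi(y_1)-\psi(y_0)\le(y_0-y_1)\,\Phi(-y_1/\sigma)+o(1).
\]
\end{lemma}

\begin{IEEEproof}
Fix $\omega$, and let $J_\zeta(S)$ be the quantity maximized in $\Psi_\omega(\zeta)$. The cut function is submodular. So, for $\zeta\le\zeta'$,
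\[
J_\zeta(S\cap S')+J_{\zeta'}(S\cup S')\ge J_\zeta(S)+J_{\zeta'}(S').
\]
If $S$ and $S'$ are maximizers for $\zeta$ and $\zeta'$, then $S\cap S'$ is thus a maximizer for $\zeta$. It follows that there is a smallest maximizer $S(\zeta)$, and that it increases with $\zeta$.

A set is a maximizer for $\zeta$ exactly when its complement in $\omega$ is one for $-\zeta$. Hence $S(\zeta)$ and $S(-\zeta)$ are disjoint. Since $\Gamma$ is symmetric, $\PP(i\in S(\Gamma))\le1/2$ for every $i\in\omega$.

Let $\mathcal E$ be the set of $g$ for which $i\in S(\Gamma-y_1)$. By (\ref{eq:var}), moving $g$ by a Euclidean distance at most $y_1/\sigma_d$ changes each coordinate of $\Gamma$ by at most $y_1$. By monotonicity, $i\in S(\Gamma)$ on the whole $(y_1/\sigma_d)$-neighborhood of $\mathcal E$. The Gaussian isoperimetric inequality \cite[Ch.~10]{BLM} states that the $t$-neighborhood of a set of measure $\Phi(u)$ has measure at least $\Phi(u+t)$. Therefore $\PP(\mathcal E)\le\Phi(-y_1/\sigma_d)$.

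Finally, using $S(\Gamma-y_1)$ as a candidate for $\Gamma-y_0$ gives
\[
\Psi_\omega(\Gamma-y_1)-\Psi_\omega(\Gamma-y_0)\le(y_0-y_1)\,|S(\Gamma-y_1)|.
\]
Take expectations and apply Lemma~\ref{lem:gauss}.
\end{IEEEproof}

\subsection{The entropy of the labels}

Let $y_0=(a_0-a)/\sqrt a$, which tends to $|z|$. Fix $y_1\in(0,|z|)$, and put
\[
h=\frac{D\sqrt a}2(y_0-y_1),\qquad L'=L-h.
\]
Then $2L=D(a+y_0\sqrt a)$ and $2L'=D(a+y_1\sqrt a)$. As side information, give each item a list $\Lambda_i\subset[k]$. The list contains $c_i$, and contains each other label independently with probability $e^{-h}$. We write $H$ for entropy and $I$ for mutual information.

\begin{lemma}\label{lem:entropy}
We have
\begin{align}
\frac1nH(c\,|\,s)&\ge\frac{D\sqrt a}2\big(y_0+\psi(y_0)-o(1)\big),\label{eq:low}\\
\frac1nH(c\,|\,s,\Lambda)&\le\frac{D\sqrt a}2\big(y_1+\psi(y_1)+o(1)\big).\label{eq:up}
\end{align}
\end{lemma}

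\begin{IEEEproof}
\emph{Lower bound.} In each cluster $x$, choose a maximizer $S_x$ of (\ref{eq:dense}) at $y=y_0$. The family $W=(S_x)_{x\in[k]}$ is a function of $c$. It is described by its union and the labels on that union, so
\[
H(W)\le n\log2+L\sum_x\EE|S_x|.
\]
Given $W$, consider the product law with density $\pin$ on the edges inside the sets $S_x$, and $\pout$ on all other edges. Mutual information is at most the average divergence to any reference law. Since on average $na/2$ edges lie within clusters,
\[
I(c;s\,|\,W)\le D\Big(\frac{na}2-\sum_x\EE e(S_x)\Big).
\]
Now $H(c\,|\,s)\ge nL-H(W)-I(c;s\,|\,W)$, and (\ref{eq:dense}) gives (\ref{eq:low}).

\emph{Upper bound.} Let $E(c)$ be the set of edges whose endpoints have equal labels under $c$. By Bayes' rule,
\[
H(c\,|\,s,\Lambda)=\EE\log\sum_{c'}\ \prod_{e\in E(c')\setminus E(c)}\!\!\!e^{X_e}\prod_{e\in E(c)\setminus E(c')}\!\!\!e^{-X_e},
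\]
where $c'$ ranges over $\prod_i\Lambda_i$. Apply Jensen's inequality to the measurements outside $E(c)$. This replaces the first product by $1$, and the sum then factorizes over the $k$ true clusters.

Consider the factor of $\omega$. Let $\mathcal P$ be the set of partitions of $\omega$ into connected parts. The components of $E(c')$ in $\omega$ form some $\pi\in\mathcal P$, and the weight of $c'$ is $e^{-X^{\rm ext}(\pi)}$. Choose one vertex in each part. The number of labelings of $\omega$ that give $\pi$ is at most the product of their list sizes, whose mean is at most $(2e^{L'})^{|\pi|}$. A partition in $\mathcal P$ is determined by a rooted spanning forest, so
\[
\EE\log|\mathcal P|\le\EE\sum_{i\in\omega}\log(1+\deg_\omega(i))\le N\log(1+a).
\]
Applying Jensen's inequality to the lists, we obtain
\begin{align}
\frac1kH(c\,|\,s,\Lambda)&\le\EE\max_{\pi\in\mathcal P}\big\{L'|\pi|-X^{\rm ext}(\pi)\big\}+O(N\log a)\nonumber\\
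&=N\Big(L'-\frac{Da}2\Big)+U+O(N\log a),\label{eq:U}
\end{align}
where
\[
U=\EE\max_{\pi\in\mathcal P}\sum_{B\in\pi}\big(X(B)-L'(|B|-1)\big).
\]

We bound $U$ using twice the following consequence of Jensen's inequality: if $\EE[e^{\theta V_\pi}|\omega]\le1$ for all $\pi\in\mathcal P$, then
\begin{equation}\label{eq:max}
\EE\max_\pi V_\pi\le\theta^{-1}N\log(1+a).
\end{equation}
Call a part $B$ \emph{small} if $|B|\le2L'/\log(1+\chi^2)$, and \emph{large} otherwise. Since $G$ is simple, a small part satisfies
\[
\EE e^{X(B)}\le(1+\chi^2)^{|B|(|B|-1)/2}\le e^{L'(|B|-1)}.
\]
By (\ref{eq:max}), the small parts contribute $O(N\log a)$ to $U$. There are $O(|\omega|/L')$ large parts, so replacing $|B|-1$ by $|B|$ in them costs $O(N)$.

Let $S$ be the union of the large parts. From now on, only edges inside $\omega$ are counted. For an edge $e$ between two parts, let $m_e\in\{0,1,2\}$ be its number of endpoints in $S$. For other edges put $m_e=0$. Then $\sum_em_e\ge\cut(S)$, and
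\[
2\sum_{B\text{ large}}X(B)=\sum_{i\in S}\sum_{e\ni i}X_e-\sum_em_eX_e\,.
\]
Let $\delta=a^{-1/4}$ and $V_\pi=\sum_em_e((1-\delta)D-X_e)$. By (\ref{eq:mgf}), we can apply (\ref{eq:max}) with $\theta=\kappa\delta$. So we may replace $\sum_em_eX_e$ by $(1-\delta)D\cut(S)$, at a cost $O(Na^{1/4}\log a)$. Define
\[
Y_i=\frac1{D\sqrt a}\sum_{e\ni i}(X_e-D),\qquad\zeta=Z-y_1+Y.
\]
Then $\sum_{e\ni i}X_e-2L'=D\sqrt a\,\zeta_i$, and we have shown that
\begin{align*}
\frac{2U}{D\sqrt a}&\le\EE\max_S\Big\{\sum_{i\in S}\zeta_i-(1-\delta)\frac{\cut(S)}{\sqrt a}\Big\}+o(N)\\
&\le\EE\Psi_\omega(\zeta)+\delta\,\EE\|\zeta\|_1+o(N).
\end{align*}

It remains to remove $Y$. We have $\EE\|Y\|_2^2=O(N)$. Each $X_e$ appears at most twice in an entry of $M_\omega Y$, so
\[
\EE\|M_\omega Y\|_2^2\le\frac C{a^3}\,\EE\sum_{i\in\omega}\deg_\omega(i)^2=O(N/a).
\]
By Lemma~\ref{lem:avg} and the Lipschitz property, $\EE\Psi_\omega(\zeta)=N\psi(y_1)+o(N)$. Inserting this in (\ref{eq:U}) gives (\ref{eq:up}).
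\end{IEEEproof}

\subsection{From entropy to overlap}

\begin{IEEEproof}[Proof of Theorem~\ref{th:conv}]
Subtract (\ref{eq:up}) from (\ref{eq:low}) and apply Lemma~\ref{lem:slope}:
\begin{equation}\label{eq:info}
I(c;\Lambda\,|\,s)\ge nh\big(1-\Phi(-y_1/\sigma)-o(1)\big).
\end{equation}
Let $\hat c$ be an estimator, which we may take to be deterministic. Let $\tau$ be the permutation that attains its overlap. The lists are independent given $c$, and $\tau$ is a function of $(c,s)$. Hence
\[
I(c;\Lambda\,|\,s)\le\log k!+\sum_iI(c_i;\Lambda_i\,|\,s,\tau).
\]
In the $i$-th term, also reveal whether $\tau(\hat c_i)=c_i$, at a cost of at most $\log2$. If equality holds, $c_i$ is known. In any case a list carries at most $h$ nats, since its law given $c_i$ is at divergence $h$ from the product Bernoulli$(e^{-h})$ law. Therefore
\[
I(c;\Lambda\,|\,s)\le\log k!+n\log2+h\sum_i\PP(\tau(\hat c_i)\ne c_i).
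\]
We have $\log k!\le n$ and $h\to\infty$. By (\ref{eq:info}), the expected fraction of correct labels is at most $\Phi(-y_1/\sigma)+o(1)$. This fraction bounds the overlap. Letting $y_1\uparrow|z|$ proves (ii).

For (i), take two copies of $G$, and join the two copies of each vertex of degree less than $d$. After at most $d$ repetitions, we obtain a simple $d$-regular graph whose vertices are partitioned into copies of $G$. Run the estimator on each copy, with one permutation per copy. The argument above applies with $\sigma=1$, since the permutations still cost $\log k!$ nats per $n$ items.
\end{IEEEproof}

\section{Properties of the Erd\H{o}s--R\'enyi graph}\label{sec:er}

For uniform sampling, the overlap vanishes exactly at each large $k$, and not only in the limit $k\to\infty$.

\begin{theorem}\label{th:er}
Assume (\ref{eq:regime}) with $z<0$, and let $G$ be drawn from $\mathcal G(n,d/n)$. For every large enough fixed $k$, $\EE\Q(G)\to0$ as $n\to\infty$.
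\end{theorem}

\begin{IEEEproof}
In this proof $k$ is fixed and large, and $o(\cdot)$ refers to $n\to\infty$. As before, $N=n/k$. Put
\[
\bar p=\frac{\pin+(k-1)\pout}k,\qquad w=\frac{\pin-\pout}{k\bar p},
\]
and $\phi_{ij}(c)=k\ind(c_i=c_j)-1$. Under $\bar p$, the weight $w$ has mean $0$ and variance $1/\alpha_c\le\chi^2/(k(k-1))$. Relative to independent measurements of density $\bar p$, the likelihood of a labeling $c'$ is
\[
\Lik_{c'}=\prod_{(ij)\in G}\big(1+w(s_{ij})\phi_{ij}(c')\big).
\]
Let $\Lik=k^{-n}\sum_{c'}\Lik_{c'}$, and draw $c'$ from the posterior $k^{-n}\Lik_{c'}/\Lik$. Both $c$ and $c'$ are uniformly distributed. So we may restrict to the event that all their clusters have size within $n^{2/3}$ of $N$.

Let $N\rho_{xy}$ be the size of the \emph{cell} $\{i:c_i=x,\ c'_i=y\}$, and put $R(\rho)=\sum_{x,y}(\rho_{xy}-1/k)^2$. Expanding the product gives
\begin{equation}\label{eq:pairs}
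\sum_{i<j}\phi_{ij}(c)\phi_{ij}(c')=\frac{n^2}2R(\rho)+o(n^2).
\end{equation}
We show that $R(\rho)\to0$ in probability. Let $\epsilon=D/(8\chi^2)$, and call a cell \emph{large} if $\rho_{xy}\ge\epsilon$, and \emph{small} otherwise.

\emph{Truncation.} Put $X'_e=X_e+\log\frac k{k-1}$, which is at least $\log(\pin/\bar p)(s_e)$. Let $\Omega$ be the event that
\[
X'(S)\le(L-L^{1/4})|S|
\]
for every true cluster $\omega$ and every $S\subset\omega$ with $|S|\ge\epsilon N$. Fix such a set, of size $uN$, and let $\theta=a^{-3/4}$. By (\ref{eq:mgf}),
\[
\log\EE e^{\theta X'(S)}\le\frac{au^2N}2(\theta D+C\theta^2).
\]
Since $z<0$, we have $L-L^{1/4}\ge aD/2+\kappa\sqrt a$. So $S$ violates the bound with probability at most
\begin{align*}
&\exp\Big(-\theta uN\Big[\kappa\sqrt a+\frac{aD}2(1-u)\Big]+CNa^{-1/2}\Big)\\
&\quad\le\exp\big(-\kappa Na^{-1/4}-\kappa a^{1/4}|\omega\setminus S|+o(n)\big).
\end{align*}
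The sum over $S\subset\omega$ is at most
\[
\exp\big(-\kappa Na^{-1/4}+Ne^{-\kappa a^{1/4}}+o(n)\big).
\]
Thus $\PP(\Omega)\to1$ when $k$ is large.

\emph{Second moment.} Fix $c$ and $c'$. On $\Omega$, the pairs inside a large cell contribute at most $\exp((L-L^{1/4})N\rho_{xy})$ to $\Lik_{c'}$. Given $c$, the factors of the other pairs are independent, with means $1+\frac d{n\alpha_c}\phi_{ij}(c)\phi_{ij}(c')$. In (\ref{eq:pairs}), the pairs inside a large cell account for
\[
\frac{n^2}2\rho_{xy}^2\Big(1-\frac1k\Big)^2-o(n^2)\ge\frac{n^2}2\Big(\rho_{xy}-\frac1k\Big)^2-o(n^2).
\]
Since $dn/(2\alpha_c)\le a\chi^2N$, it follows that
\begin{multline*}
\frac1N\log\EE[\Lik_{c'}\ind_\Omega\,|\,c]\le(L-L^{1/4})\sum_{\rm large}\rho_{xy}\\
+a\chi^2\sum_{\rm small}\Big(\rho_{xy}-\frac1k\Big)^2+o(1).
\end{multline*}
By Stirling's formula, the fraction of labelings $c'$ with a given $\rho$ is at most $\exp(-N\sum_{x,y}K(\rho_{xy})+o(n))$, where
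\[
K(t)=t\log(kt)-t+1/k.
\]
Both $K$ and $K'$ vanish at $1/k$, and $K''$ is decreasing. So $K(t)/(t-1/k)^2$ is decreasing. For $t\le\epsilon$ and large $k$, this ratio is at least
\[
K(\epsilon)/\epsilon^2\ge L/(2\epsilon)\ge a\chi^2+1.
\]
For $\epsilon\le t\le2$ and large $k$,
\[
(L-L^{1/4})t-K(t)\le t\Big(\log\frac e\epsilon-L^{1/4}\Big)\le-\Big(t-\frac1k\Big)^2.
\]
There are polynomially many matrices $\rho$. Hence, for any $\delta>0$,
\[
k^{-n}\sum_{c':\,R(\rho)\ge\delta}\EE[\Lik_{c'}\ind_\Omega\,|\,c]\le e^{-\delta N+o(n)},
\]
where the sum is restricted to balanced $c'$. As $\Lik$ is the likelihood ratio of the observations, $\PP(\Lik<e^{-\delta N/2})\le e^{-\delta N/2}$. Dividing by $\Lik$ outside this event shows that $\PP(R(\rho)\ge\delta)\to0$.

\emph{Overlap.} Let $\bar\phi_{ij}=\EE[\phi_{ij}(c)\,|\,G,s]$. Taking expectations in (\ref{eq:pairs}) gives $\sum_{i,j}\EE\bar\phi_{ij}^2=o(n^2)$. Let $T$ be the set of items to which an estimator gives some fixed label, and $T_x$ its intersection with cluster $x$. Then
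\[
k\,\EE\sum_x\Big(|T_x|-\frac{|T|}k\Big)^2=\EE\sum_{i,j\in T}\bar\phi_{ij}=o(n^2),
\]
uniformly over estimators. Every permutation therefore matches $n/k+o(n)$ labels, and the expected overlap tends to zero.
\end{IEEEproof}

\section{Conclusion}

For fixed measurement distributions with finite $\chi^2$ divergence and many clusters, we have found the number of non-adaptive measurements per item needed for any fixed overlap, up to an error $o(k\sqrt{\log k})$. Its leading term is $2k\log k/D$, smaller than the threshold (\ref{eq:ks}) by a factor of order $k/\log k$. For overlaps below one half, the second term is negative. Sparsely linked cliques attain it, and uniform sampling does not.

Our bound for arbitrary graphs controls the overlap as $k\to\infty$. It does not locate, at fixed $k$, the degree at which the best overlap becomes exactly zero. The shape of the jump from $1/2$ to $1$ at $z=0$ also remains open, as does the best overlap achievable in time polynomial in both $n$ and $k$.

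\end{document}
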